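# Joining, Staying Out or Seceding: Optimal Triangle Communities in Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Community Clustering ($WCC$) scores a partition of a graph by the triangles inside its parts. Prat-Pérez, Dominguez-Sal, Brunat and Larriba-Pey derived a degree $d^*$ above which a new vertex joins a community $G(r,p)$, by comparing two prescribed partitions for fixed $p$. We optimize over all partitions, for every $p\gg r^{-1/2}$, and show that this order of density cannot be lowered. A third outcome appears: the new vertex may secede, taking members of the community with it. We find the sharp thresholds between the three outcomes. In particular, the rule that a vertex of degree above $d^*$ joins has the sharp density threshold $r^{-1/2}(\log r/\log\log r)^{1/4}$. For fixed $p$, we prove that the optimal partition changes within $O(1)$ edges of $d^*$.

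## 1. Introduction

A community metric is used by maximizing it, so the properties that matter are those of its optimal partitions. Knowing that one partition beats another says little about the optimum, since a third may beat both.

Prat-Pérez et al. [8] introduced $WCC$ together with a property called linear community cohesion. They model a community by the random graph $G(r,p)$ on a vertex set $V$, add a vertex $v$ with $d$ neighbors, and consider
$$\mathcal P_1=\{V\cup\{v\}\},\qquad \mathcal P_2=\{V,\{v\}\}.$$
Their Theorem 1 states that, for large $r$, $\mathcal P_1$ beats $\mathcal P_2$ exactly when $d$ exceeds
$$d^*=rp\,\frac{\sqrt{p^2+2p+9}-(1+p)}4 .$$
The calculation keeps $p$ fixed and replaces degrees and triangle counts by their expectations. It does not show that either partition is optimal.

Our first contribution is the global form of this theorem. For all $p\gg r^{-1/2}$, an optimal partition is $\mathcal P_1$, $\mathcal P_2$ or a *secession*, in which $v$ forms a small community with vertices taken from $V$. We determine which case occurs for all degrees outside the transition windows. Secessions are optimal in two separate ranges of $d$.

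Our second contribution is the exact density that linear cohesion needs. Above $r^{-1/2}(\log r/\log\log r)^{1/4}$, a vertex of any degree beyond $(1+\varepsilon)d^*$ joins. Below it, membership is not monotone in the degree.

Finally, we locate the transition at $d^*$ to within $O(p^{-1/2})$ edges, allow an adversary to choose the neighbors of $v$, and show that the community breaks up at $p=0.8\,r^{-1/2}$.

Section 2 reviews earlier work and Section 3 states the results. Section 4 compares them with modularity, and Section 5 concludes. The proofs are in the appendices.

## 2. Related Work

Work on $WCC$ has followed two lines. The first studies its properties. The metric, the model and the constant $d^*$ are due to [8], whose analysis is extended in the journal version [9]. The second develops heuristics for maximizing it, in parallel [10] and distributed [12] settings. To our knowledge, the existing analyses of random graphs compare only a few prescribed partitions, and the optimal partition of $G(r,p)$ itself had not been determined.

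More is known about modularity. McDiarmid and Skerman [7] found the order of its maximum on $G(r,p)$, and Bhamidi et al. [2] studied its landscape on block models.

We use the inequalities of Chernoff, Bernstein and Janson, which can be found in [6]. First moment bounds for dense subgraphs are standard; see, for example, [1]. Treating vertices of high degree separately when counting triangles is familiar from the upper tail problem [3, 4].

## 3. Weighted Community Clustering

### 3.1 Problem Formalization

Let $G=G(r,p)$ have vertex set $V$, where $0<p=p(r)\le1$. Let $N\subseteq V$ have size $d=d(r)$. The graph $H$ on $U=V\cup\{v\}$ is obtained from $G$ by joining $v$ to $N$. Unless a statement says "for all $N$", this set is chosen independently of $G$. We write $e(A)$ for the number of edges of $G$ inside $A$, and put
$$\lambda=rp^2,\qquad u=\frac d{rp}.$$
Limits are taken as $r\to\infty$, logarithms are natural, and *whp* means with probability tending to one.

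A partition of $U$ is a *secession* if one part is $V\setminus A$ with $|A|=o(r)$, and another is $A'\cup\{v\}$ with $\emptyset\ne A'\subseteq A$.

### 3.2 Metric Definition

Let $t(x,S)$ count the triangles of $H$ formed by $x$ and two vertices of $S$. Let $vt(x,S)$ count the vertices $y\in S$ for which $xy$ is an edge of some triangle of $H$. As in [8],
$$WCC(x,S)=\frac{t(x,S)}{t(x,U)}\cdot\frac{vt(x,U)}{|S\setminus\{x\}|+vt(x,U\setminus S)},$$
with value $0$ if $t(x,U)=0$. Both fractions are at most $1$. Put
$$F(S)=\sum_{x\in S}WCC(x,S),\qquad F(\mathcal P)=\sum_{S\in\mathcal P}F(S).$$
Then $WCC(\mathcal P)=F(\mathcal P)/(r+1)$, so a partition is *optimal* when it maximizes $F$.

Our first proposition estimates the score of every possible community. The quantity
$$h(A)=\frac{4p\,e(A\cap N)}{\lambda(\lambda+p|A|)}$$
measures what the members of $A$ earn from their triangles with $v$.

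**Proposition 1.** *Let $\lambda\to\infty$. Whp, uniformly for all $N$ and all $A\subseteq V$, with $a=|A|$:*

*(i) $F(A)\le pa\,(a/r+o(1))$.*

*(ii) $F(A\cup\{v\})=WCC(v,A\cup\{v\})+(1+o(1))h(A)+\mathcal E$, where $|\mathcal E|\le pa\,(a/r+o(1))$.*

Thus small sets earn little on their own. The next proposition shows that each vertex removed from the main community costs about $(2+p)p$.

**Proposition 2.** *Let $\lambda\to\infty$. Whp, for all $N$:*

*(i) Every optimal partition is $\mathcal P_1$, $\mathcal P_2$ or a secession.*

*(ii) Uniformly over the partitions $\mathcal P$ that have $V\setminus A$ and $A'\cup\{v\}$ among their parts, where $A'\subseteq A$ and $|A|$ obeys a given $o(r)$ bound,*
$$F(\mathcal P)-F(\mathcal P_2)=WCC(v,A'\cup\{v\})+(1+o(1))h(A')-(2+p+o(1))\,p|A|. \tag{1}$$

We call the left side of (1) the *gain* of $\mathcal P$.

### 3.3 Properties

**Property 1: Global Linear Cohesion.** Either positive term in (1) can pay for a secession. The first does so when $v$ has very few triangles. The second does so when $N$ is large enough to contain an unusually dense set. To describe the latter case, put
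$$\kappa=\frac{2\max\{\log u,0\}}{\lambda^2\log\lambda},\qquad z=\frac d{(rp)^{3/2}},\qquad \psi=\frac\kappa{(1+z)^2}.$$

**Theorem 1.** *Fix $\varepsilon>0$ and let $rp^2\to\infty$. Each of the following holds whp.*

*(i) If $d^2p\to0$, the unique optimal partition is $\mathcal P_2$.*

*(ii) If $d^2p\to\infty$ and $d\le(1-\varepsilon)/p$, every optimal partition is a secession.*

*(iii) If $d\to\infty$ and $(1+\varepsilon)/p\le d\le(1-\varepsilon)d^*$, the unique optimal partition is $\mathcal P_2$.*

*(iv) If $d\ge(1+\varepsilon)d^*$ and $\psi\le1-\varepsilon$, the unique optimal partition is $\mathcal P_1$.*

*(v) If $\psi\ge1+\varepsilon$, every optimal partition is a secession.*

The case $d=0$ justifies treating $G(r,p)$ as a single community.

**Corollary 1.** *If $rp^2\to\infty$, then whp $\{V\}$ is the unique optimal partition of $G(r,p)$.*

**Property 2: Monotone Membership.** One expects that a vertex with enough links to join will also join when it has more. Case (v) violates this, and we can say exactly when it occurs. Let
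$$p^*=\frac1{\sqrt r}\left(\frac{\log r}{\log\log r}\right)^{1/4}.$$

**Theorem 2.** *Fix $\varepsilon>0$.*

*(i) If $p\ge(1+\varepsilon)p^*$ and $d\ge(1+\varepsilon)d^*$, then whp $\mathcal P_1$ is the unique optimal partition.*

*(ii) Let $r^{-1/2}\ll p\le(1-\varepsilon)p^*$. For $d=\lceil rp\rceil$ and for $d=\lceil r^{4/5}\rceil$, whp $\mathcal P_1$ is the unique optimal partition. For the intermediate degree $d=\lceil r^{3/4}\rceil$, whp every optimal partition is a secession.*

**Property 3: Precision of the Threshold.** At slightly higher densities, the transition at $d^*$ is very narrow. Its location is also unchanged, to first order, if $N$ is chosen after seeing $G$.

**Theorem 3.** *(i) Let $\lambda\ge4\log r$ and $d\ge d^*/2$. Whp the unique optimal partition is $\mathcal P_1$ if $\sqrt p\,(d-d^*)\to+\infty$, and $\mathcal P_2$ if $\sqrt p\,(d-d^*)\to-\infty$.*

*(ii) Fix $\varepsilon>0$ and let $\lambda/\log r\to\infty$. Whp, for all $N$ with $d\ge100p^{-1}\log r$, the unique optimal partition is $\mathcal P_1$ if $d\ge(1+\varepsilon)d^*$, and $\mathcal P_2$ if $d\le(1-\varepsilon)d^*$.*

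**Property 4: Minimum Density.** The order $r^{-1/2}$ in Theorem 1 is best possible.

**Theorem 4.** *If $r^{-2/3}\ll p\le0.8\,r^{-1/2}$, then whp, for all $N$, neither $\mathcal P_1$ nor $\mathcal P_2$ is optimal.*

### 3.4 Examples

Take $p=r^{-1/3}$ and let $d$ grow. The new vertex stays alone up to order $r^{1/6}$ and then secedes up to $r^{1/3}$. It stays alone again up to $r^{2/3}/2$, and joins from there on.

Secessions also occur for fixed $p$. Let $N$ consist of the two ends of an edge of $G$. By (1), the best secession gains $1-2p(2+p)+o(1)$. So $v$ pulls both neighbors out of the community whenever $p<\sqrt{3/2}-1\approx0.2247$.

## 4. Comparison with Other Metrics

For $1/r\le p\le0.99$, the maximum modularity of $G(r,p)$ is whp of order $(rp)^{-1/2}$ [7], whereas $\{V\}$ has modularity zero. Maximizing modularity therefore divides a homogeneous random graph throughout this range. By Corollary 1, $WCC$ keeps it whole as soon as a typical edge lies in a growing number of triangles. It is not necessary for every edge to lie in a triangle.

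## 5. Conclusions and Future Work

The degree $d^*$ of [8] is a threshold for the global optimum of $WCC$ at every density $p\gg r^{-1/2}$. The optimum also has a secession phase below degree $1/p$, and a second one at high degrees when $p$ is below $p^*$.

We have not analyzed the interiors of the transition windows, or the case in which $rp^2$ tends to a constant larger than $0.64$. It would be interesting to know whether $G(r,p)$ becomes a single optimal community at one critical value of that constant.

# Appendix

## A. Random Graph Estimates

Write $L=\log r$ and
$$\tau=\frac{r^2p^3}2=\frac{rp\lambda}2=\frac{\lambda^2}{2p}.$$
In $G$, let $\Gamma(x)$ be the neighborhood of $x$, let $d_S(x)=|\Gamma(x)\cap S|$, and let $T(S)$ count the triangles inside $S$. Let $e(X,Y)$ count the ordered adjacent pairs in $X\times Y$. In $H$, put $t_x=t(x,U)$ and $k_x=vt(x,U)$.

Except in Appendix G, we assume $\lambda\to\infty$. In particular $rp\ge\sqrt r$ for large $r$.

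**Lemma 1.** *Consider $G(m,p)$ with $mp\ge1$ and $m\to\infty$.*

*(i) For fixed $\delta>0$, with probability $1-O(m^{-\delta})$, every set of $j$ vertices that spans $\rho j>0$ edges satisfies*
$$\rho\log\frac{2\rho}{\mathrm e jp}\le(1+\delta)\log\frac{\mathrm e m}j. \tag{2}$$

*(ii) With probability $1-O(m^{-3})$, every such set satisfies $\rho\le4jp+4+4\log(mp)$.*

*(iii) For an absolute constant $C$, with probability at least $1-2\mathrm e^{-m}$, all sets $X,Y$ satisfy $\big|e(X,Y)-p|X||Y|\big|\le Cm\sqrt{mp}$.*

*Proof.* (i) For $j\ge2$, let $q$ be the least positive integer with
$$q\log\frac{2q}{\mathrm ej^2p}>(1+\delta)j\log\frac{\mathrm em}j.$$
A $j$-set violating (2) spans at least $q$ edges. Such a set exists with probability at most
$$\left(\frac{\mathrm em}j\right)^j\left(\frac{\mathrm ej^2p}{2q}\right)^q\le\left(\frac j{\mathrm em}\right)^{\delta j}.$$
This is at most $m^{-\delta j/2}$ for $j\le\sqrt m$, and at most $\mathrm e^{-\delta j}$ for larger $j$. Now sum over $j$.

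(ii) Take $\delta=3$. We may assume $\rho\ge\max\{4jp,4\}$. Then $\beta=2\rho/(\mathrm ejp)$ exceeds $\mathrm e$, and $\mathrm em/j=\mathrm e^2mp\beta/(2\rho)\le mp\beta$. So (2) gives $(\rho-4)\log\beta\le4\log(mp)$.

(iii) The variable $e(X,Y)$ is a sum of independent variables in $[0,2]$. Its variance is at most $2m^2p$, and its mean is within $mp$ of $p|X||Y|$. Apply Bernstein's inequality and a union bound over the $4^m$ pairs. ∎

**Lemma 2.** *Whp, uniformly for all $x\in V$:*

*(i) $|\Gamma(x)|\sim rp$.*

*(ii) $e(Z)\le|Z|(4p|Z|+5L)$ for all $Z\subseteq V$, and $e(Z)\le|Z|(4p|Z|+5\log\lambda)$ for all $Z\subseteq\Gamma(x)$.*

*(iii) $e(X,Y)-p|X||Y|$ is $o(r^2p)$ for all $X,Y\subseteq V$, and is $o(\tau)$ for all $X,Y\subseteq\Gamma(x)$.*

*(iv) For all $N$, we have $t_x\sim t(x,V)\sim\tau$ and $k_x\sim rp$.*

*Proof.* Part (i) follows from Chernoff's inequality. Given $\Gamma(x)$, the graph it induces is $G(m,p)$ with $m\sim rp$ and $mp\sim\lambda$. Apply Lemma 1(ii) and (iii) to these $r$ graphs and to $G$. Each failure probability is $O(r^{-3/2})$, which proves (ii) and (iii).

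Taking $X=Y=\Gamma(x)$ gives $t(x,V)\sim\tau$. At most $|\Gamma(x)|=o(\tau)$ triangles contain both $x$ and $v$, so $t_x\sim\tau$. Finally, let $X$ be the set of isolated vertices of $G[\Gamma(x)]$ and let $Y=\Gamma(x)$. Then (iii) gives $|X|=o(\tau/\lambda)=o(rp)$, so $k_x\sim rp$. ∎

The factor $L$ in Lemma 2(ii) is too costly when $\lambda$ grows slowly. The next lemma avoids it when counting triangles in small sets.

**Lemma 3.** *Suppose $\lambda\le L$. Whp, every $S\subseteq V$ of size $s\le L/p$ satisfies:*

*(i) The set $B=\{x\in S:d_S(x)>r^{1/4}\}$ has $\sum_{x\in B}d_S(x)\le6s$.*

*(ii) $T(S)\le130\lambda s$.*

*Proof.* (i) By Lemma 2(ii), $e(S)\le9Ls$. Hence $|B|\le18Lsr^{-1/4}$ and $2e(B)\le18L|B|=o(s)$. For fixed sets $B\subseteq S$ obeying these size bounds,
$$\Pr\big(e(B,S\setminus B)\ge5s\big)\le\binom{|B|s}{5s}p^{5s}\le(|B|p)^{5s}\le(18L^2r^{-1/4})^{5s}.$$
There are at most $(2r)^s$ such pairs. A union bound over $s\ge1$ proves (i).

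(ii) Order $V$, and fix $R\subseteq V$ with $1\le|R|\le L/p$. For $x\in R$, consider the graph induced by the earlier neighbors of $x$ in $R$, and let $Z_x$ be its set of non-isolated vertices. Put $j_x=|Z_x|$ if the predecessors of $x$ in $R$ induce a graph of maximum degree at most $r^{1/4}$. Otherwise put $j_x=0$.

Expose $G[R]$ one vertex at a time. A graph on $j$ vertices, none isolated, has a spanning forest of $i\le j/2$ stars. We can specify such a forest among the predecessors of $x$ by its star sizes (at most $2^j$ choices), its centers and its leaves. All its vertices are adjacent to $x$ with probability $p^j$. Since $p\le\sqrt{L/r}$, for every $j\ge1$ we get
$$\Pr(j_x=j\mid\text{past})\le2^j\max_{i\le j/2}(|R|p)^i(r^{1/4}p)^{j-i}\le2^j(Lr^{1/4}p)^{j/2}\le r^{-j/9}.$$
Thus $\mathbb E(r^{j_x/10}\mid\text{past})\le2$ for large $r$. Markov's inequality gives
$$\Pr\Big(\sum_{x\in R}j_x\ge20|R|\Big)\le(2r^{-2})^{|R|}.$$
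By a union bound, whp $\sum_{x\in R}j_x\le20|R|$ for all these sets $R$.

Now take $R=S\setminus B$, for which $j_x=|Z_x|$. By Lemma 2, every subset $Z$ of a neighborhood has $e(Z)\le5\lambda|Z|$. Hence $T(R)=\sum_xe(Z_x)\le100\lambda s$. At most $5\lambda\sum_{x\in B}d_S(x)\le30\lambda s$ triangles of $S$ meet $B$. ∎

Appendices B and C are deterministic consequences of Lemmas 2 and 3.

## B. Proof of Proposition 1

Let $S$ be $A$ or $A\cup\{v\}$. For $x\in A$, the second fraction in $WCC(x,S)$ is
$$w_x=\frac{k_x}{|S|-1+k_x-vt(x,S)}\le\frac{k_x}{\max\{k_x,|S|-1\}}\le\frac{3\lambda}{\lambda+pa}. \tag{3}$$
The contribution to $F(S)$ of the triangles avoiding $v$ is therefore
$$F_0=\sum_{x\in A}\frac{e(\Gamma(x)\cap A)}{t_x}\,w_x=O\left(\frac{p\,T(A)}{\lambda(\lambda+pa)}\right). \tag{4}$$

(i) We prove $F_0\le pa(a/r+o(1))$ for both choices of $S$.

If $\lambda+pa\le L$, Lemma 3(ii) and (4) give $F_0=O(pa/\lambda)$.

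Suppose $\lambda+pa>L$. By Lemma 2(ii), every subgraph of $G[A]$ has average degree at most $D=8pa+10L\le18(\lambda+pa)$. So $A$ has an ordering in which each vertex has at most $D$ earlier neighbors. Count each triangle at its last vertex and use the second bound of Lemma 2(ii). Since $pL=o(\lambda)$,
$$T(A)\le aD(4pD+5\log\lambda)\le18a(\lambda+pa)\,\lambda\,(32a/r+o(1)).$$
In both cases we have obtained
$$F_0\le pa\,(O(a/r)+o(1)). \tag{5}$$

Now fix $\eta>0$ and let $a\ge\eta r$. Apply Lemma 2(iii) with $Y=A$, taking for $X$ first the set where $d_A(x)\ge pa$ and then its complement. This gives $\sum_{x\in V}|d_A(x)-pa|=o(r^2p)$. All degrees are $O(rp)$, so the neighborhood estimate in Lemma 2(iii) yields
$$\sum_{x\in A}e(\Gamma(x)\cap A)=\frac p2\sum_{x\in A}d_A(x)^2+o(r\tau)\sim\frac{a^3p^3}2.$$
By (3), $w_x\le(1+o(1))rp/a$. Hence $F_0\le(1+o(1))pa^2/r$. Use (5) for $a<\eta r$, and let $\eta\to0$.

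(ii) We have $F(A\cup\{v\})=WCC(v,A\cup\{v\})+F_0+F_1$, where
$$F_1=\sum_{x\in A\cap N}\frac{d_{A\cap N}(x)}{t_x}\,w_x.$$
Replacing $t_x$ by $\tau$ and $w_x$ by $\lambda/(\lambda+pa)$ turns this sum into $h(A)$.

If $\lambda+pa>L$, then $e(A)\le9a(\lambda+pa)$. By (3), both $F_1$ and $h(A)$ are then $O(pa/\lambda)$.

Otherwise apply Lemma 3(i) to $A$. The vertices of $B$ contribute $O(a/\tau)=o(pa)$ to both sums. Every other $x\in A$ has $vt(x,S)\le r^{1/4}+1=o(rp)$, so $w_x\sim\lambda/(\lambda+pa)$.

In either case $F_1=(1+o(1))h(A)+o(pa)$. Together with the bound on $F_0$, this proves (ii). ∎

## C. Proof of Proposition 2

We first compute the cost of removing a nonempty set $A\subseteq V$ of size $a=o(r)$ from $W\in\{V,U\}$. For $x\in V\setminus A$, put
$$\ell_x=t(x,W)-t(x,W\setminus A),$$
$$D_x=|W|-1+vt(x,U\setminus W),\qquad D'_x=D_x-a+vt(x,A).$$
Both $D_x$ and $D'_x$ are $(1+o(1))r$. Therefore
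$$\begin{aligned}
WCC(x,W)-WCC(x,W\setminus A)&=\frac{k_x}{t_x}\left(\frac{\ell_x}{D'_x}-t(x,W)\frac{a-vt(x,A)}{D_xD'_x}\right)\\
&=(1+o(1))\frac p\tau\,\ell_x-(1+o(1))\frac pr\,\big(a-vt(x,A)\big).
\end{aligned} \tag{6}$$

Lemma 2(ii) gives $e(A)=o(arp)$. For $y\in A$, the number of triangles of $G$ containing $y$ and another vertex of $A$ is at most
$$e(\Gamma(y)\cap A,\Gamma(y))\le2\lambda d_A(y)+o(\tau).$$
These numbers sum to $o(a\tau)$. Also, only $O(arp)=o(a\tau)$ triangles through $v$ meet $A$. Every remaining triangle meeting $A$ has one vertex in $A$ and two in $V\setminus A$. Hence
$$\sum_{x\in V\setminus A}\ell_x=(2+o(1))a\tau.$$
Moreover,
$$\sum_{x\in V\setminus A}vt(x,A)=\sum_{y\in A}k_y-O(e(A)+a)=(1+o(1))arp.$$

The sum of (6) over $V\setminus A$ is thus $(2-(1-p)+o(1))pa$. The vertices of $A$ themselves contribute $(1+o(1))pa$ to $F(W)$. If $W=U$, the removal raises the score of $v$ by at most $k_v/(r-a)-k_v/r=o(pa)$. We conclude that
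$$\begin{aligned}F(V)-F(V\setminus A)&=(2+p+o(1))pa,\\ F(U)-F(U\setminus A)&\ge(2+p-o(1))pa.\end{aligned} \tag{7}$$

(ii) By Proposition 1(i), the parts contained in $A$ contribute $o(pa)$ in total. Equation (1) now follows from (7) and Proposition 1(ii).

(i) For every $A\subseteq V$, Lemma 2(ii) gives $h(A)=O((p|A|+L)/\lambda)=o(rp)$. Summing Proposition 1 over the parts of any partition gives
$$F(\mathcal P)\le p\max_{S\in\mathcal P}|S\cap V|+o(rp).$$
Since $F(\mathcal P_1)\sim rp$, an optimal partition has a part $U\setminus A$ or $V\setminus A$, with $A\subseteq V$ and $|A|=o(r)$.

In the first case, (7) and Proposition 1(i) force $A=\emptyset$, which gives $\mathcal P_1$. In the second case, if $v$ is alone then (1) forces $A=\emptyset$, which gives $\mathcal P_2$. Otherwise the partition is a secession. ∎

## D. Proof of Theorem 1

Put $c=dp=u\lambda$. By passing to subsequences, we may assume that $c$ and $u$ have limits in $[0,\infty]$.

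**Comparing $\mathcal P_1$ and $\mathcal P_2$.** Let $\Delta=F(\mathcal P_1)-F(\mathcal P_2)$. Let $N'$ be the set of non-isolated vertices of $G[N]$, so that $k_v=|N'|$. Directly from the definition,
$$\Delta=\frac{k_v}r+\sum_{x\in N'}\frac{k_x}r\cdot\frac{d_N(x)}{t_x}-\sum_{x\in V\setminus N'}\frac{k_x}{r(r-1)}. \tag{8}$$
By Lemma 2(iv), uniformly for all $N$,
$$\frac\Delta p=(2+o(1))\frac{e(N)}\tau+(1+p)\frac{k_v}{rp}-1+o(1). \tag{9}$$

If $u\to0$, then $k_v=o(rp)$, and whp $e(N)=o(\tau)$ by Markov's inequality. Otherwise $c\to\infty$, so whp $k_v\sim d$ and $e(N)\sim d^2p/2=u^2\tau$. In both cases, whp
$$\Delta/p=\phi(u)+o(1+u^2),\qquad \phi(u)=2u^2+(1+p)u-1. \tag{10}$$
The positive root of $\phi$ is $u^*=d^*/(rp)\in[0.36,0.5]$, and
$$\phi(u)=(u-u^*)(2u+2u^*+1+p).$$
So whp $\Delta<0$ if $d\le(1-\varepsilon)d^*$, and $\Delta>0$ if $d\ge(1+\varepsilon)d^*$. This recovers the comparison in [8]. By Proposition 2, it remains to compare the gains of secessions with $\max\{0,\Delta\}$.

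**(i)** Whp $e(N)=0$. Then $\Delta<0$ by (9), and every secession has negative gain by (1).

**(ii)** Here $d\to\infty$, $p\to0$ and $u\to0$. Whp $\Delta<0$ and $e(N)\sim c^2/(2p)$.

Let $c_0<1$ be the limit of $c$. Fix $j\ge2$ with $(j-1)/j>c_0^2$, taking $j=2$ if $c_0=0$. Whp $G[N]$ contains a path on $j$ vertices. For $j=2$ this holds because $d^2p\to\infty$. For $c_0>0$ it holds because a random graph with average degree bounded away from zero contains any fixed tree whp [5].

Let $A$ be the vertex set of this path. Since $A\subseteq N'$,
$$WCC(v,A\cup\{v\})=\frac{e(A)}{e(N)}\ge(2-o(1))\frac{p(j-1)}{c^2}.$$
This exceeds the cost $(2+o(1))pj$ in (1). Hence $\{V\setminus A,A\cup\{v\}\}$ beats both $\mathcal P_1$ and $\mathcal P_2$.

**(iii), and (iv) for bounded $u$.** Throughout cases (iii) and (iv), we have $d\to\infty$ and $c\ge1+\varepsilon$. Let $\rho_N$ be the maximum of $e(Z)/|Z|$ over nonempty $Z\subseteq N$. Whp $e(N)\sim c^2/(2p)$, so for all $A\subseteq V$,
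$$WCC(v,A\cup\{v\})\le(2+o(1))\frac{\rho_N}{c^2}\,p|A|,\qquad h(A)\le\frac{4\rho_N}{\lambda^2}\,p|A|. \tag{11}$$
If $c\to\infty$, Lemma 1(ii) gives $\rho_N=O(c)$ whp.

Suppose instead that $c\to c_0\in(1,\infty)$. Fix positive integers $m_1,m_2$ with $c_0<m_2/m_1<c_0^2$. Color the edges of $G[N]$ independently and uniformly with $m_2$ colors. Any $m_1$ colors form a random graph whose average degree tends to $c_0m_1/m_2<1$. Whp each component of such a graph has at most one cycle [5], so it has at most $|Z|$ edges inside any set $Z$. Averaging over the choices of $m_1$ colors gives $\rho_N\le m_2/m_1$.

In both cases, $\rho_N=O(c)$ and $\rho_N/c^2$ is at most a constant smaller than $1$. If $u$ is bounded, then also $\rho_N/\lambda^2=O(u/\lambda)=o(1)$. By (1) and (11), every secession has negative gain. The sign of $\Delta$ then determines the unique optimum.

**(iv) for $u\to\infty$.** By (10),
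$$\Delta\sim2u^2p=2\lambda z^2. \tag{12}$$
Consider a secession with positive gain, and put $Z=A'\cap N$, which is nonempty by (1). Write $|Z|=\alpha rp$ and $e(Z)=\rho|Z|$, so that
$$p|Z|=\alpha\lambda,\qquad h(Z)=2\lambda\cdot\frac{2\rho}{\lambda^2}\cdot\frac\alpha{1+\alpha}. \tag{13}$$
Since $c\to\infty$, (11) shows that the score of $v$ is $o(p|A|)$. Also $h(A')\le h(Z)$ and $|A|\ge|Z|$. The gain is therefore at most
$$(2+o(1))\lambda\left((1+o(1))\frac{2\rho}{\lambda^2}\cdot\frac\alpha{1+\alpha}-\alpha\right). \tag{14}$$
As this is positive, $\rho\ge\lambda^2(1+\alpha)/3$. Consequently $\beta=2\rho/(\mathrm e\alpha\lambda)$ satisfies
$$\beta\ge\frac\lambda5,\qquad \frac{\mathrm ed}{|Z|}=\frac{\mathrm e^2\lambda}{2\rho}\,u\beta\le u\beta.$$

Fix $\delta>0$ and $0<\theta<1$ with $(1+2\delta)(1-\varepsilon)\le\theta^2$. Lemma 1(i), applied to $G[N]$, gives
$$(\rho-1-\delta)\log\beta\le(1+\delta)\log u.$$
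Since $\rho\to\infty$ and $\beta\ge\lambda/5$, it follows that $2\rho/\lambda^2\le(1+\delta+o(1))\kappa$. As $\psi\le1-\varepsilon$, the coefficient of $\alpha/(1+\alpha)$ inside the parentheses in (14) is at most $K=\theta^2(1+z)^2$. Finally,
$$\max_{\alpha\ge0}\left(\frac{K\alpha}{1+\alpha}-\alpha\right)=\big(\max\{\sqrt K-1,0\}\big)^2\le\theta^2z^2.$$
Every secession thus gains at most $(2+o(1))\theta^2\lambda z^2$, which is less than $\Delta$ by (12).

**(v)** Since $\kappa>1$, we have $u\to\infty$, $\lambda\le L$ and $\kappa\le\log u\le L$. In particular $p\to0$, and (12) holds. Put $\gamma=1-(1+\varepsilon)^{-1/2}$ and $\delta=\gamma^2/4$. Define
$$\alpha=\sqrt\kappa-1+\delta\kappa,\quad a=\lceil\alpha rp\rceil,\quad a_0=\lceil\delta a\rceil,\quad q=\lfloor(1-\delta)\kappa\lambda^2/2\rfloor.$$
Then $\delta\kappa\le\alpha\le\kappa$, so $a=o(d)$. Also $q=o(a_0)$, and $q/(a_0p)$ has order $\lambda$.

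Fix $Z_0\subseteq N$ of size $a_0$. Independently, each vertex of $N\setminus Z_0$ has at least $q$ neighbors in $Z_0$ with probability at least
$$\binom{a_0}qp^q(1-p)^{a_0}\ge\left(\frac{a_0p}q\right)^q\mathrm e^{-2a_0p}=\mathrm e^{-(1+o(1))q\log\lambda}=u^{-1+\delta+o(1)}.$$
The expected number of these vertices is at least $rp\,u^{\delta+o(1)}$. This is much larger than $a$, because $\alpha\le\log u$. So whp we can add $a-a_0$ of them to $Z_0$. We obtain a set $Z\subseteq N$ of size $a$ with
$$\frac{e(Z)}{|Z|}\ge\big((1-\delta)^2-o(1)\big)\frac{\kappa\lambda^2}2.$$

Since $1+\alpha\ge\sqrt\kappa$, we have $\kappa\alpha/(1+\alpha)\ge\kappa-\sqrt\kappa$. By (1) and (13), the gain of $\{V\setminus Z,Z\cup\{v\}\}$ is at least
$$2\lambda\left((1-\delta)^2\frac{\kappa\alpha}{1+\alpha}-\alpha-o(\kappa)\right)\ge2\lambda\left((\sqrt\kappa-1)^2-3\delta\kappa-o(\kappa)\right).$$
The hypothesis $\psi\ge1+\varepsilon$ gives $\sqrt\kappa-1\ge z+\gamma\sqrt\kappa$. Hence the gain is at least $2\lambda(z^2+(\delta-o(1))\kappa)$. Since $z^2\le\kappa$, (12) gives $0<\Delta=2\lambda(z^2+o(\kappa))$. This secession therefore beats both $\mathcal P_1$ and $\mathcal P_2$. ∎

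## E. Proof of Theorem 2

If $p=bp^*$ with $b>0$ fixed, then $2\lambda^2\log\lambda\sim b^4L$. Moreover, $\lambda^2\log\lambda$ increases with $p$ when $\lambda>1$.

(i) Since $u=z\sqrt{rp}$ and $rp=\sqrt{r\lambda}$, we have $\log u\le z+(L+\log\lambda)/4$. For every $d$, therefore,
$$\psi\le\frac L{2\lambda^2\log\lambda}+o(1)\le(1+\varepsilon)^{-4}+o(1).$$
Theorem 1(iv) applies.

(ii) For $d=\lceil rp\rceil$ we have $\kappa\to0$. For $d=\lceil r^{4/5}\rceil$ we have $\kappa\le L$ and $z=r^{1/20-o(1)}$. In both cases $d\ge2d^*$ and $\psi\to0$, so Theorem 1(iv) applies.

For $d=\lceil r^{3/4}\rceil$ we have $z\sim\lambda^{-3/4}\to0$ and $\log u\sim L/4$. Hence $\psi\ge(1-\varepsilon)^{-4}-o(1)$, and Theorem 1(v) applies. ∎

## F. Proof of Theorem 3

(i) Here $\psi\to0$. By Theorem 1 and a passage to subsequences, we may assume $d\sim d^*$. Appendix D shows that whp every secession then has negative gain. So only the sign of $\Delta$ is needed.

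Put $\sigma=1/(rp^{3/2})$, and write $O_P(\sigma)$ for $\sigma$ times a quantity bounded in probability. We claim that
$$\Delta/p=\phi(u)+O_P(\sigma). \tag{15}$$
This suffices, because $(u-u^*)/\sigma=\sqrt p\,(d-d^*)$.

We have $\lambda\ge4L$ and, for large $r$, $dp\ge1.4L$. By union bounds, whp every edge of $G$ lies in a triangle and $N'=N$. Thus $k_x=|\Gamma(x)|+1$ on $N$, and $k_x=|\Gamma(x)|$ on $V\setminus N$. The first term of (8) is then $pu$. By Chebyshev's inequality, its last sum is $p(1-pu)+O_P(\sqrt p/r)$, and $\sqrt p/r\le p\sigma$.

For $x\in N$, write
$$d_N(x)=dp(1+\xi_x),\qquad|\Gamma(x)|+1=rp(1+\chi_x),\qquad t_x=\tau(1+\zeta_x).$$
Whp $\chi_x$ and $\zeta_x$ are uniformly $o(1)$. The middle sum of (8) is $2u^2p$ times the average over $N$ of
$$\frac{(1+\xi_x)(1+\chi_x)}{1+\zeta_x}=1+\xi_x+\chi_x-\zeta_x+O\big((|\xi_x|+|\zeta_x|)(|\chi_x|+|\zeta_x|)\big).$$

Triangle indicators are independent unless they share an edge, so $\operatorname{Var}t(x,V)=O(r^2p^3+r^3p^5)$. Together with the binomial variances, this gives
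$$\mathbb E\xi_x^2=O(1/\lambda),\qquad\mathbb E\chi_x^2+\mathbb E\zeta_x^2=O(1/(rp)).$$
By the Cauchy–Schwarz and Markov inequalities, the average of the remainders is $O_P((\lambda rp)^{-1/2})=O_P(\sigma)$.

The three linear terms have means $O(1/(rp))=O(\sigma)$. The sums over $N$ of $d_N(x)$, $|\Gamma(x)|$ and $t(x,V)$ have variances $O(d^2p)$, $O(drp)$ and $O(dr^2p^3+dr^3p^5)$, respectively. For the last bound, at most $dr^2$ triples meet $N$, and each shares a pair with at most $3r$ others. Since $t_x=t(x,V)+d_N(x)$ and $d$ has order $rp$, the averages of $\xi_x$, $\chi_x$ and $\zeta_x$ all have variance $O(\sigma^2)$. This proves (15).

(ii) Let $j\ge100L/p$ and $\mu=\binom j2p$, so that $\mu\ge40jL$. By Chernoff's inequality, a given $j$-set $Z$ satisfies
$$|e(Z)-\mu|\le3\sqrt{\mu jL}\le\mu/2 \tag{16}$$
with probability at least $1-2r^{-3j}$. Whp, then, (16) holds for all such $j$ and $Z$.

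For every admissible $N$ we get $e(N)\ge d^2p/5$, while Lemma 2(ii) gives $e(A\cap N)\le5dp|A|$. Hence
$$WCC(v,A\cup\{v\})\le25|A|/d=o(p|A|).$$
Also $h(A)=O(p|A|/\lambda)$, since $\lambda>L$. By (1), every secession has negative gain.

The set $N\setminus N'$ is independent, so (16) shows that it has fewer than $100L/p=o(rp)$ vertices. Thus $k_v/(rp)=u+o(1)$. Again by (16),
$$e(N)/\tau=u^2+O\big(u^{3/2}\sqrt{L/\lambda}\big).$$
So (9) yields (10) uniformly in $N$, and the result follows. ∎

## G. Proof of Theorem 4

Whp $G$ has vertex-disjoint triangles covering $(1-o(1))r$ vertices; see [11]. Indeed, for fixed $\eta>0$, Janson's inequality shows that a given set of at least $\eta r$ vertices is triangle-free with probability at most
$$\exp\big(-\Omega(\min\{r^3p^3,r^2p\})\big)=o(2^{-r}).$$
Hence any maximal family of disjoint triangles will do.

Let $\mathcal P$ consist of these triangles and of singletons. Each covered vertex $x$ scores exactly $1/t_x$. By Chebyshev's inequality for $T(V)$ and $e(V)$, whp for all $N$,
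$$\sum_{x\in V}t_x\le3T(V)+2e(V)=(1+o(1))\,r^2p\,(1+\lambda/2).$$
The Cauchy–Schwarz inequality and $\lambda\le0.64$ now give
$$F(\mathcal P)\ge(1-o(1))\frac{rp}{\lambda(1+\lambda/2)}\ge(1.18-o(1))\,rp.$$
On the other hand, both $F(\mathcal P_1)$ and $F(\mathcal P_2)$ are at most
$$\frac{2e(V)+2r}{r-1}=(1+o(1))\,rp.$$
So neither partition is optimal. ∎
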